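# A short proof of first- and second-order optimality conditions for mathematical programs with vanishing constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the three main theorems of Hoheisel and Kanzow (2007) on mathematical programs with vanishing constraints (MPVCs). These are the sufficiency of strong stationarity for local optimality under generalized convexity and, for $C^2$ data, a second-order necessary condition under MPVC-LICQ and a second-order sufficient condition at strongly stationary points. Near a feasible point, the constraints say that a smooth map takes values in a closed cone. The two second-order theorems then follow from one Taylor expansion, together with the inverse function theorem for the necessary condition. The nonconvexity of the cone requires no additional argument.

*Keywords:* vanishing constraints, strong stationarity, second-order optimality conditions, quadratic growth

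*MSC 2020:* 90C30, 90C33, 90C46

## 1. Introduction

The subject of this note is the *mathematical program with vanishing constraints* (MPVC)

$$
\begin{aligned}
\min\quad & f(x)\\
\text{s.t.}\quad & g_i(x)\le 0 && (i=1,\dots,m),\\
& h_j(x)=0 && (j=1,\dots,p),\\
& H_i(x)\ge 0,\quad G_i(x)H_i(x)\le 0 && (i=1,\dots,l),
\end{aligned}
\tag{1}
$$

whose data are continuously differentiable functions on $\mathbb R^n$. Achtziger and Kanzow [1] proposed this model for problems in structural optimization.

Hoheisel and Kanzow [7] established three main results for (1): a first-order sufficient condition (their Theorem 3.3), a second-order necessary condition (Theorem 4.3) and a second-order sufficient condition (Theorem 4.4). We prove all three at full strength.

The necessary condition takes the most work. Its proof in [7] introduces ten index sets depending on a critical direction, constructs a $C^2$ curve, and checks the feasibility of that curve case by case. The existence of multipliers is imported from [8].

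Several other routes are available.

- Mehlitz [12] treats general disjunctive programs by second-order tangent sets, which requires their calculus for unions of polyhedra and for preimages. Gfrerer [6] and Benko et al. [2] obtain more general results by directional variational analysis.
- As for complementarity constraints [9], [14], one can split the problem into ordinary nonlinear programs, apply the classical first- and second-order theorems to each, and match the multipliers.
- One can take the active constraints as local coordinates. This is customary in critical point theory, which is developed for MPVCs in [5]. The second-order condition must then be carried through a $C^2$ change of variables; see [11] for this computation in nonlinear programming.

Our proof needs none of these steps. We write the constraints locally as $c(x)\in K$, where $K$ is a closed cone and $c(x^*)=0$, and solve the equation $c(x(t))=t\,c'(x^*)d$. If $c'(x^*)d\in K$, then $x(t)$ is feasible for small $t>0$ because $K$ is a cone. The same curves give both the multipliers and the second-order inequality. The sufficient condition follows from the same expansion of $f$, without the case distinction made in [7].

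The ingredients are classical. The closest earlier argument is the one for ordinary nonlinear programs in Nocedal and Wright [13, Lemma 12.2 and Theorem 12.5], where the equation for $x(t)$ already appears. Local reduction to a cone is standard for convex constraint sets [4]. The normalization argument for sufficiency is also standard and is known to extend to nonconvex sets [3]. Our contribution is to show that these devices handle (1) in one piece, with no branch decomposition, Farkas lemma, tangent set calculus or prior optimality theorem. For the first-order sufficient condition we only condense the argument of [7], which goes back to [10], [16].

Section 2 recalls the definitions and expresses them through $c$ and $K$. Section 3 contains the first-order result, Section 4 the second-order results, and Section 5 some concluding comments.

Throughout, $\|\cdot\|$ is the Euclidean norm. A *cone* is a nonempty set closed under multiplication by nonnegative scalars; it need not be convex.

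## 2. Preliminaries

Let $X$ be the feasible set of (1) and fix $x^*\in X$. Put $I_g:=\{i\mid g_i(x^*)=0\}$. Partition $\{1,\dots,l\}$ into $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$, where the two subscripts record the signs of $H_i(x^*)$ and $G_i(x^*)$, in this order. For given multipliers $(\lambda,\mu,\eta^G,\eta^H)$, the *MPVC-Lagrangian* is

$$
L:=f+\sum_i\lambda_i g_i+\sum_j\mu_jh_j-\sum_i\eta_i^HH_i+\sum_i\eta_i^GG_i .
$$

The following notions are those of [7].

**Definition 2.1.** Suppose that there are multipliers with $\nabla L(x^*)=0$ and

$$
\begin{aligned}
&\lambda_i\ge0\ \ (i\in I_g), && \lambda_i=0\ \ (i\notin I_g),\\
&\eta_i^H\ge0\ \ (i\in I_{0-}), && \eta_i^H=0\ \ (i\in I_{+0}\cup I_{+-}),\\
&\eta_i^G\ge0\ \ (i\in I_{+0}\cup I_{00}),\quad && \eta_i^G=0\ \ (i\in I_{+-}\cup I_{0+}\cup I_{0-}).
\end{aligned}
\tag{2}
$$

With these multipliers, $x^*$ is *M-stationary* if $\eta_i^H\eta_i^G=0$ for all $i\in I_{00}$. It is *strongly stationary* if $\eta_i^H\ge0$ and $\eta_i^G=0$ for all $i\in I_{00}$.

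**Definition 2.2.** At a strongly stationary point with given multipliers, the *critical cone* $\mathcal C(x^*)$ consists of all $d\in\mathbb R^n$ satisfying

$$
\begin{aligned}
&\nabla g_i^Td\le0\ \ (i\in I_g), && \nabla h_j^Td=0\ \ (j=1,\dots,p),\\
&\nabla H_i^Td=0\ \ (i\in I_{0+}), && \nabla H_i^Td\ge0\ \ (i\in I_{00}\cup I_{0-}),\\
&\nabla G_i^Td\le0\ \ (i\in I_{+0}),\quad && (\nabla H_i^Td)(\nabla G_i^Td)\le0\ \ (i\in I_{00})
\end{aligned}
\tag{3}
$$

and

$$
\begin{aligned}
\nabla g_i^Td&=0 && (i\in I_g,\ \lambda_i>0),\\
\nabla H_i^Td&=0 && (i\in I_{00}\cup I_{0-},\ \eta_i^H>0),\\
\nabla G_i^Td&=0 && (i\in I_{+0},\ \eta_i^G>0),
\end{aligned}
\tag{4}
$$

where all gradients are taken at $x^*$.

We now rewrite these definitions. Let $V:=\{(a,b)\in\mathbb R^2\mid a\ge0,\ ab\le0\}$. The following table defines a map $c\colon\mathbb R^n\to\mathbb R^q$, a product set $K\subseteq\mathbb R^q$ and a multiplier vector $y\in\mathbb R^q$.

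| index | entries of $c$ | factor of $K$ | entries of $y$ |
|---|---|---|---|
| $i\in I_g$ | $g_i$ | $(-\infty,0]$ | $\lambda_i$ |
| $j=1,\dots,p$ | $h_j$ | $\{0\}$ | $\mu_j$ |
| $i\in I_{0+}$ | $H_i$ | $\{0\}$ | $-\eta_i^H$ |
| $i\in I_{0-}$ | $H_i$ | $[0,\infty)$ | $-\eta_i^H$ |
| $i\in I_{+0}$ | $G_i$ | $(-\infty,0]$ | $\eta_i^G$ |
| $i\in I_{00}$ | $(H_i,G_i)$ | $V$ | $(-\eta_i^H,\eta_i^G)$ |

Then $K$ is a closed cone and $c(x^*)=0$. The multipliers absent from the table are exactly those set to zero in (2). We therefore identify the multipliers with $y$, so that $L=f+y^Tc$.

Put $A:=c'(x^*)$. The constraint qualification *MPVC-LICQ* [7, Definition 4.1] says that the gradients of the entries of $c$ at $x^*$ are linearly independent, that is, $A$ is surjective.

**Lemma 2.3.**

(a) *There is a neighbourhood $U$ of $x^*$ on which $x\in X$ is equivalent to $c(x)\in K$.*

(b) *The point $x^*$ is strongly stationary with multiplier $y$ if and only if*

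$$
\nabla f(x^*)+A^Ty=0\qquad\text{and}\qquad y^Tz\le0\quad\forall z\in K. \tag{5}
$$

(c) *In that case $y_kz_k\le0$ for all $z\in K$ and $k=1,\dots,q$, and*

$$
\mathcal C(x^*)=\{d\mid Ad\in K,\ y^TAd=0\}. \tag{6}
$$

*Proof.* (a) Choose $U$ so that each $g_i,G_i,H_i$ that is nonzero at $x^*$ keeps its sign on $U$. The constraints $g_i\le0$ with $i\notin I_g$ then hold on $U$. The pair $H_i\ge0$, $G_iH_i\le0$ holds on $U$ for $i\in I_{+-}$. It reduces to $H_i=0$ where $G_i>0$, to $H_i\ge0$ where $G_i<0$, and to $G_i\le0$ where $H_i>0$. For $i\in I_{00}$ we keep it in the form $(H_i,G_i)\in V$.

(b) The equation in (5) is $\nabla L(x^*)=0$. Every factor of $K$ contains $0$, so the inequality can be tested factor by factor. On the one-dimensional factors it gives the corresponding signs in (2). The set $V$ contains $(1,0)$ and $(0,\pm1)$ and lies in the half-plane $a\ge0$. Hence $-\eta_i^Ha+\eta_i^Gb\le0$ holds on $V$ exactly when $\eta_i^H\ge0$ and $\eta_i^G=0$.

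(c) These signs give $y_kz_k\le0$ in each row of the table. The condition $Ad\in K$ is (3). Under it, $y^TAd$ is a sum of nonpositive terms, so it vanishes exactly when $(Ad)_k=0$ for all $k$ with $y_k\ne0$. This is automatic for the factors $\{0\}$, and for the other factors it is (4). □

## 3. A first-order sufficient condition

A function $\varphi$ is *quasiconvex* if its values on any segment are at most the larger of its two endpoint values. The function $f$ is *pseudoconvex at $x^*$* if $\nabla f(x^*)^T(x-x^*)\ge0$ implies $f(x)\ge f(x^*)$.

**Theorem 3.1** ([7, Theorem 3.3]). *Let $x^*$ be M-stationary, let $f$ be pseudoconvex at $x^*$, and let the following functions be quasiconvex:*

$$
\begin{gathered}
g_i\ \ (i\in I_g),\qquad h_j\ \ (\mu_j>0),\qquad -h_j\ \ (\mu_j<0),\qquad -H_i\ \ (\eta_i^H>0),\\
H_i\ \ (i\in I_{0+},\ \eta_i^H<0),\qquad G_i\ \ (i\in I_{+0},\ \eta_i^G>0).
\end{gathered}
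$$

(a) *If no $i\in I_{00}$ has $\eta_i^H<0$ or $\eta_i^G>0$, then $x^*$ is a local minimizer of* (1).

(b) *If, in addition, no $i\in I_{0+}$ has $\eta_i^H<0$ and no $i\in I_{+0}$ has $\eta_i^G>0$, then $x^*$ is a global minimizer of* (1).

*Proof.* In both cases $x^*$ is strongly stationary with the given multipliers. Each function $\varphi_k:=y_kc_k$ vanishes at $x^*$ and is quasiconvex, being zero or a positive multiple of a listed function.

In case (a), take $x\in X\cap U$. Then $\varphi_k(x)\le0$ for all $k$ by Lemma 2.3. In case (b), take any $x\in X$. Again $\varphi_k(x)\le0$, since the second line of the list is empty and the functions in the first line are nonpositive on $X$.

By quasiconvexity, $\varphi_k\le0=\varphi_k(x^*)$ on the segment from $x^*$ to $x$. Thus $\nabla\varphi_k(x^*)^T(x-x^*)\le0$, and

$$
\nabla f(x^*)^T(x-x^*)=-\sum_k\nabla\varphi_k(x^*)^T(x-x^*)\ge0 .
$$

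Pseudoconvexity gives $f(x)\ge f(x^*)$. □

## 4. Second-order conditions

In this section the data of (1) are twice continuously differentiable. Suppose that $x^*$ is strongly stationary with multiplier $y$, and write $Q:=\nabla^2L(x^*)$. Since $f=L-y^Tc$, $L(x^*)=f(x^*)$ and $\nabla L(x^*)=0$, Taylor's formula for $L$ reads

$$
f(x)-f(x^*)=-y^Tc(x)+\tfrac12(x-x^*)^TQ(x-x^*)+o(\|x-x^*\|^2). \tag{7}
$$

Both theorems below come from (7). For the necessary condition we also use the following version of the local normal form of a submersion; compare [15, Theorem 2-13] and [13, Lemma 12.2].

**Lemma 4.1.** *If $A$ is surjective, then for every $d\in\mathbb R^n$ there are points $x(t)$, defined for small $|t|$, with*

$$
x(t)=x^*+td+o(t)\qquad\text{and}\qquad c(x(t))=tAd .
$$

*Proof.* Choose a matrix $B$ with $AB=I$ and put

$$
\Phi(u):=u+B\bigl(c(x^*+u)-Au\bigr).
$$

Then $\Phi(0)=0$, $\Phi'(0)=I$ and $A\Phi(u)=c(x^*+u)$. By the inverse function theorem, the $C^1$ map $\Phi$ has a local inverse at $0$, with $\Phi^{-1}(v)=v+o(\|v\|)$. Take $x(t):=x^*+\Phi^{-1}(td)$. □

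**Theorem 4.2** ([7, Theorem 4.3]). *Suppose that MPVC-LICQ holds at a local minimizer $x^*$ of* (1). *Then $x^*$ is strongly stationary with unique multipliers, and*

$$
d^T\nabla^2L(x^*)d\ge0\qquad\forall d\in\mathcal C(x^*).
$$

*Proof.* Let $Ad\in K$ and take $x(t)$ from Lemma 4.1. For small $t>0$ we have $x(t)\in U$ and $c(x(t))=tAd\in K$. So $x(t)$ is feasible, and therefore

$$
f(x(t))\ge f(x^*)\qquad\text{for small }t>0. \tag{8}
$$

In particular, $\nabla f(x^*)^Td\ge0$ whenever $Ad\in K$.

Applied to $\pm d\in\ker A$, this shows that $\nabla f(x^*)\in(\ker A)^\perp=\operatorname{range}A^T$. As $A^T$ is injective, $\nabla f(x^*)=-A^Ty$ for exactly one $y$. Every $z\in K$ has the form $Ad$, so $y^Tz=-\nabla f(x^*)^Td\le0$. This proves (5), and hence strong stationarity.

Now let $d\in\mathcal C(x^*)$. By (6), $Ad\in K$ and $y^Tc(x(t))=t\,y^TAd=0$. Thus (7) and (8) give

$$
0\le f(x(t))-f(x^*)=\tfrac12t^2\,d^TQd+o(t^2).
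$$

Divide by $t^2$ and let $t\downarrow0$. □

The sufficient condition needs no constraint qualification. Its proof gives the familiar stronger conclusion of quadratic growth at no extra cost.

**Theorem 4.3** (cf. [7, Theorem 4.4]). *Suppose that $x^*$ is strongly stationary with multipliers for which*

$$
d^T\nabla^2L(x^*)d>0\qquad\forall d\in\mathcal C(x^*)\setminus\{0\}.
$$

*Then there is an $\alpha>0$ such that $f(x)\ge f(x^*)+\alpha\|x-x^*\|^2$ for all $x\in X$ near $x^*$. In particular, $x^*$ is a strict local minimizer of* (1).

*Proof.* Otherwise there are points $x^\nu=x^*+t_\nu d^\nu\in X\cap U$ with $0<t_\nu\to0$, $\|d^\nu\|=1$ and $f(x^\nu)-f(x^*)\le t_\nu^2/\nu$. After passing to a subsequence, $d^\nu\to d\ne0$. The vectors $c(x^\nu)/t_\nu$ lie in the closed cone $K$ and converge to $Ad$, so $Ad\in K$. By (5) and (7),

$$
0\le-\frac{y^Tc(x^\nu)}{t_\nu^2}\le-\tfrac12\,d^TQd+o(1). \tag{9}
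$$

Letting $\nu\to\infty$ gives $d^TQd\le0$. Multiplying (9) by $t_\nu$ before taking the limit gives $y^TAd=0$. Hence $d\in\mathcal C(x^*)\setminus\{0\}$ by (6), which contradicts the hypothesis. □

## 5. Final remarks

Second derivatives enter the proofs only through (7). Theorems 4.2 and 4.3 therefore remain valid for $C^1$ data, provided that $\nabla L$ is differentiable at $x^*$ for the multipliers in question.

Section 4 uses nothing about $K$ except that it is a closed cone. If (5) and (6) are taken as definitions, and surjectivity of $A$ replaces MPVC-LICQ, the proofs apply to any feasible set given near $x^*$ by $c(x)\in K$, with $f$ and $c$ of class $C^2$ and $c(x^*)=0$. Complementarity constraints are an example, with the cone $\{(a,b)\mid a,b\ge0,\ ab=0\}$ in place of $V$. For the known second-order results in that setting, see [12], [14].
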